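# A Short Proof of the Pareto-Optimality of Wentges' Cuts for Unique or Greatest Capacity Prices

Claude

*Autonomous unpublished manuscript*

*Abstract:* Wentges strengthened the Benders' cuts for the capacitated facility location problem by charging every customer the cost of the second best open facility. His main theorem states that the resulting cut is Pareto-optimal if the demand can still be met after closing any one open facility. Under this assumption, a short direct proof is given when the optimal capacity prices of the transportation subproblem are unique or, more generally, chosen componentwise greatest. The proof needs neither a core point nor an auxiliary linear program. Some condition on the prices is unavoidable: for an arbitrary choice among several optimal price vectors, the theorem is false. Under the same assumption, greatest prices always exist and can be found by one shortest path computation.

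*Key Words:* Facility location, Benders' decomposition, Pareto-optimality, Degeneracy.

## 1 Introduction

In the capacitated facility location problem, customers $i\in I=\{1,\dots,m\}$ with demands $d_i>0$ are supplied from sites $j\in J=\{1,\dots,n\}$ with capacities $s_j>0$. With fixed costs $f_j$ and unit transportation costs $c_{ij}$, its strong formulation is

$$
(CFLP)\quad
\begin{cases}
\min\ \sum_{j} f_jy_j+\sum_{i}\sum_{j}c_{ij}x_{ij}\ ,\\
\sum_{j}x_{ij}=d_i & \forall i\in I\ ,\\
0\le x_{ij}\le d_iy_j & \forall i\in I,\ j\in J\ ,\\
\sum_{i}x_{ij}\le s_jy_j\ ,\quad y_j\in\{0,1\} & \forall j\in J\ .
\end{cases}
$$

When the method of [Benders 1962] is applied to $(CFLP)$, many different cuts are available at a given location vector. [Magnanti and Wong 1981] proposed to select Pareto-optimal ones. They obtained such cuts by optimizing at a core point, that is, a relative interior point of the convex hull of the feasible location vectors. [Van Roy 1986] improved the cut coefficients of the closed facilities, and a related computation by continuous knapsack problems is used in [Fischetti et al. 2016].

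[Wentges 1996] also modified the coefficients of the open facilities. His Theorem 4.2 asserts that the resulting cut is Pareto-optimal if no single open facility is needed for feasibility. His proof constructs a core point, verifies that it is interior, and then transforms and decomposes the linear program of Magnanti and Wong. No other proof is known to the present author.

The proof given here compares the cut directly with a competitor, at the current location vector and at those obtained by closing one facility. Comparison at neighbouring points is a known device. [Pearce and Forbes 2017] use it for an uncapacitated location and network design problem, choosing points at which their cut is exact. Here exactness at the neighbours is not needed. It is replaced by one inequality, which bounds the customer multipliers of every competitor.

The statement itself requires a qualification. Wentges starts from "the" natural dual solution of a transportation problem. If this solution is unique, his theorem is proved below as stated. If there are several and any of them may be taken, the theorem is false. It is then proved under a condition $(Z)$, which a suitable choice always satisfies. This condition is also shown to hold whenever the cut has the core point property claimed in the original proof.

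Sections 2 and 3 describe the cuts, and section 4 contains the theorem and its proof. Section 5 treats the case of several dual solutions and is not used in that proof.

The set of feasible location vectors is $P:=\{y\in\{0,1\}^n:\sum_j s_jy_j\ge\sum_i d_i\}$. A vector $\tilde y\in P$ is fixed, with open facilities $O$ and closed facilities $C$. The $h$-th unit vector is $e^h$, and $t^+:=\max\{t,0\}$. The assumption of Wentges is made throughout:

$$
(V^*)\qquad \tilde y-e^h\in P\quad\text{for all } h\in O\ .
$$

It implies $|O|\ge2$ and $\sum_{j\in O}s_j>\sum_i d_i$.

## 2 Benders' Cuts

For fixed $y$, the dual of $(CFLP)$ has the feasible set

$$
F:=\{(\lambda,v,\mu):\ \lambda_i-v_{ij}-\mu_j\le c_{ij},\ v_{ij}\ge0,\ \mu_j\ge 0\quad\forall i\in I,\ j\in J\}\ .
$$

Each element of $F$ yields a *Benders' cut* $L(y)\le\rho$ for the master problem, where

$$
L(y):=\sum_{i\in I}d_i\lambda_i+\sum_{j\in J}(f_j-b_j)y_j\ ,\qquad b_j:=s_j\mu_j+\sum_{i\in I}d_iv_{ij}\ .
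$$

The cut is identified with the function $L$.

At $\tilde y$, the subproblem is a transportation problem on the open facilities. A fictitious customer $m+1$ with zero costs absorbs the surplus capacity. With the normalization $\lambda_{m+1}=0$, the dual of this problem is

$$
\max\Big\{\sum_{i\in I}d_i\lambda_i-\sum_{j\in O}s_j\mu_j:\ \lambda_i\le c_{ij}+\mu_j,\ \mu_j\ge0\quad\forall i\in I,\ j\in O\Big\}\ .\tag{1}
$$

Its optimal solutions are the *natural* dual solutions.

Let $k_i(\mu)\le z_i(\mu)$ be the two smallest entries, counted with repetition, of the list $(c_{ij}+\mu_j)_{j\in O}$. Both are nondecreasing in $\mu$. For given $\mu$, the best choice in (1) is $\lambda_i=k_i(\mu)$. Hence the natural solutions are the pairs $(k(\mu),\mu)$ for which $\mu$ maximizes

$$
g(\mu):=\sum_{j\in O}f_j+\sum_{i\in I}d_ik_i(\mu)-\sum_{j\in O}s_j\mu_j
$$

over $\mathbb R^O_+$. These maximizers are called *optimal price vectors*, and $\Pi$ is the set of them. If $\mu$ is indexed by all of $J$, then $k_i$, $z_i$, $g$ and membership in $\Pi$ refer to its components in $O$.

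## 3 The Strengthened Cuts

The following notions are those of [Magnanti and Wong 1981].

*Definition 3.1:* A cut $L$ *dominates* a cut $L'$ if $L\ge L'$ on $P$, with strict inequality at some point of $P$. A cut is *Pareto-optimal* if no cut belonging to an element of $F$ dominates it.

Algorithm 3.2 of [Wentges 1996] can be written in closed form.

*Algorithm 3.1:* The cut of Wentges

*Notation:* Let $\tilde\mu\in\Pi$ be the price vector of the given natural solution.

*Step 1:* Set $\hat\lambda_i:=z_i(\tilde\mu)$ for $i\in I$ and $\hat\mu_j:=\tilde\mu_j$ for $j\in O$.

*Step 2:* For $j\in C$, let $\hat\mu_j$ be the least $t\ge0$ with $\sum_{i:\,\hat\lambda_i-c_{ij}>t}d_i<s_j$.

*Step 3:* Set $\hat v_{ij}:=(\hat\lambda_i-c_{ij}-\hat\mu_j)^+$ for all $i\in I$, $j\in J$.

Step 2 gives the outcome of Van Roy's procedure. That procedure scans the customers in decreasing order of $\hat\lambda_i-c_{ij}$ until this number ceases to be positive or the accumulated demand reaches $s_j$.

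By step 3, $(\hat\lambda,\hat v,\hat\mu)\in F$. Let $\hat L$ and $\hat b_j$ belong to this triple. Two properties of the construction are needed, the second of which is due to [Van Roy 1986].

*Lemma 3.1:*

a) $\hat L(\tilde y)=g(\tilde\mu)$.

b) *If $(\hat\lambda,v,\mu)\in F$, then $b_j\ge\hat b_j$ for all $j\in C$.*

*Proof:* a) Among the open facilities, $\hat v_{ij}$ equals $z_i(\tilde\mu)-k_i(\tilde\mu)$ at one facility attaining $k_i(\tilde\mu)$ and vanishes at all others. Thus $\hat\lambda_i-\sum_{j\in O}\hat v_{ij}=k_i(\tilde\mu)$.

b) Let $\varphi(t):=s_jt+\sum_i d_i(\hat\lambda_i-c_{ij}-t)^+$. Then $b_j\ge\varphi(\mu_j)$ and $\hat b_j=\varphi(\hat\mu_j)$. The right slope of $\varphi$ is $s_j-\sum_{i:\,\hat\lambda_i-c_{ij}>t}d_i$. By step 2 it is nonpositive for $0\le t<\hat\mu_j$ and positive for $t\ge\hat\mu_j$. So $\hat\mu_j$ minimizes $\varphi$ over $t\ge 0$. □

## 4 Pareto-Optimality

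*Theorem 4.1: Assume $(V^*)$ and*

$$
(Z)\qquad z_i(\mu)\le z_i(\tilde\mu)\quad\text{for all }\mu\in\Pi,\ i\in I\ .
$$

*Then the cut $\hat L$ is Pareto-optimal.*

*Proof:* Let $(\lambda,v,\mu)\in F$ yield a cut with $L\ge\hat L$ on $P$. It will be shown that $L\le\hat L$ on $P$.

(i) For a customer $i$, choose distinct $p,q\in O$ attaining $k_i(\mu)$ and $z_i(\mu)$. Feasibility gives $v_{ip}\ge\lambda_i-k_i(\mu)$ and $v_{iq}\ge(\lambda_i-z_i(\mu))^+$, so

$$
\lambda_i-\sum_{j\in O}v_{ij}\ \le\ k_i(\mu)-(\lambda_i-z_i(\mu))^+\ .
$$

Multiplying by $d_i$ and summing, one obtains

$$
L(\tilde y)\ \le\ g(\mu)-\sum_{i\in I}d_i(\lambda_i-z_i(\mu))^+\ \le\ g(\mu)\ \le\ g(\tilde\mu)\ =\ \hat L(\tilde y)\ .\tag{2}
$$

Since $L(\tilde y)\ge\hat L(\tilde y)$, equality holds throughout. Therefore $\mu\in\Pi$ and $\lambda_i\le z_i(\mu)$, and $(Z)$ gives $\lambda_i\le\hat\lambda_i$ for all $i$.

(ii) The two cuts agree at $\tilde y$. Comparing them at $\tilde y-e^h\in P$ therefore gives $b_h\ge\hat b_h$ for all $h\in O$. Thus every term in

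$$
0=\hat L(\tilde y)-L(\tilde y)=\sum_{i\in I}d_i(\hat\lambda_i-\lambda_i)+\sum_{h\in O}(b_h-\hat b_h)
$$

is nonnegative, and so $\lambda=\hat\lambda$.

(iii) By lemma 3.1 b), the inequality $b_j\ge\hat b_j$ now holds for the closed facilities as well. Hence $\hat L(y)-L(y)=\sum_{j\in J}(b_j-\hat b_j)y_j\ge0$ for all $y\in P$. □

*Corollary 4.1: Under $(V^*)$, the cut $\hat L$ is Pareto-optimal in each of the following cases:*

a) *The natural dual solution is unique. This holds in particular if the transportation problem has a nondegenerate optimal basic solution.*

b) *$\tilde\mu$ is the componentwise greatest element of $\Pi$.*

*Proof:* Condition $(Z)$ is trivial in case a) and follows from the monotonicity of $z_i$ in case b). The positive flows of a nondegenerate basic solution form a spanning tree. If this solution is optimal, complementary slackness along the tree and $\lambda_{m+1}=0$ determine the natural solution. □

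Uniqueness in a) concerns problem (1) only. The dual subproblem over $F$ may still have many optimal solutions.

The proof of theorem 4.1 uses $L\ge\hat L$ only at $\tilde y$ and at the points $\tilde y-e^h$, $h\in O$. It therefore remains valid under any side constraints on $y$ which these points satisfy.

## 5 Degenerate Subproblems

Assumption $(V^*)$ alone does not imply Pareto-optimality.

*Example 5.1:* Let $m=2$, $n=3$, $d_i=s_j=1$, $f_j=0$ and

$$
(c_{ij})=\begin{pmatrix}0&1&2\\1&0&2\end{pmatrix},\qquad \tilde y=(1,1,1)\ .
$$

Then $(V^*)$ holds. With the fictitious customer 3, the variables $x_{11}=x_{22}=x_{33}=1$ and $x_{31}=x_{32}=0$ form an optimal basis. Its natural dual solution is $\tilde\lambda=0$, $\tilde\mu=0$, from which algorithm 3.1 produces

$$
\hat L(y)=2-y_1-y_2\ .
$$

However, $\lambda=(2,2)$, $v=0$, $\mu=(2,2,0)$ belongs to $F$ and gives $L(y)=4-2y_1-2y_2=2\hat L(y)$. Since $\hat L\ge0$ on $P$ and $\hat L(0,1,1)=1$, the cut $\hat L$ is dominated.

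The gap in the original proof lies in its steps (ii) and (iii), where the prices of the open facilities are held at $\tilde\mu$. Raising the price of one facility can raise the second best cost of a customer who is served by another, as happens in the example.

The remedy is to start from the greatest prices. Their existence is a classical property of transportation duals (compare [Shapley and Shubik 1972] for the assignment problem). The standard argument by shortest paths is included for completeness.

*Proposition 5.1: Under $(V^*)$, the set $\Pi$ has a greatest element $\mu^*$. It can be obtained from any optimal transportation plan by one shortest path computation.*

*Proof:* Let $x$ be an optimal plan and $S\subseteq O$ the set of facilities with unused capacity. By $(V^*)$, $S\ne\emptyset$. By duality, $\Pi\neq\emptyset$, and complementary slackness shows that $\Pi$ is described by

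$$
\mu\ge0\ ,\qquad \mu_j=0\quad(j\in S)\ ,\qquad \mu_j\le\mu_l+c_{il}-c_{ij}\quad(i\in I,\ j,l\in O,\ x_{ij}>0)\ .\tag{3}
$$

For each inequality of the last kind, draw an arc from $l$ to $j$ of length $c_{il}-c_{ij}$. Since (3) is solvable, no cycle has negative length. Every $j\in O\setminus S$ serves a customer and is therefore reachable from $S$.

Let $\mu_j^*$ be the distance from $S$ to $j$. Summing (3) along a shortest path gives $0\le\mu\le\mu^*$ for all $\mu\in\Pi$. The empty path gives $\mu_j^*\le0$ for $j\in S$, and distances satisfy the arc inequalities. Hence $\mu^*$ solves (3). □

Let $L^*$ be the cut which algorithm 3.1 produces from $\mu^*$. It is Pareto-optimal by corollary 4.1 b). Comparison with $L^*$ shows how far $(Z)$ is necessary.

*Proposition 5.2: Assume that $(V^*)$ holds and $(Z)$ fails.*

a) *If $c_{ij}\ge z_i(\mu^*)$ for all $i\in I$, $j\in C$, in particular if $C=\emptyset$, then $L^*$ dominates $\hat L$.*

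b) *Let $y^0_j=1-a$ for $j\in O$ and $y^0_j=\varepsilon\geq 0$ for $j\in C$, where $a>|C|\varepsilon$. Then $L^*(\tilde y)=\hat L(\tilde y)$ and $L^*(y^0)>\hat L(y^0)$.*

*Proof:* Let $\lambda^*=z(\mu^*)$ and $b^*_j$ belong to $L^*$. Then $\lambda^*\ge\hat\lambda$, and the failure of $(Z)$ means that $\Delta:=\sum_i d_i(\lambda_i^*-\hat\lambda_i)>0$.

For given $\lambda$, the least value of $b_j$ in $F$ is

$$
\beta_j(\lambda):=\min_{t\ge0}\Big\{s_jt+\sum_{i\in I}d_i(\lambda_i-c_{ij}-t)^+\Big\}\ .
$$

One has $\hat b_j=\beta_j(\hat\lambda)$ and $b_j^*=\beta_j(\lambda^*)$ for all $j$. For $j\in C$ this is lemma 3.1 b). For $j\in O$, a smaller coefficient would give a cut exceeding $g(\tilde\mu)=g(\mu^*)$ at $\tilde y$. This is impossible, because (2) holds for every element of $F$.

The formula for $\beta_j$ now shows that $\delta_j:=b_j^*-\hat b_j$ lies in $[0,\Delta]$. By lemma 3.1 a), the two cuts agree at $\tilde y$. Hence $\sum_{j\in O}\delta_j=\Delta$ and

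$$
L^*(y)-\hat L(y)=\sum_{j\in O}\delta_j(1-y_j)-\sum_{j\in C}\delta_jy_j\ .
$$

In case a), $b^*_j=\hat b_j=0$ for $j\in C$. The difference is then nonnegative on $P$, and it is positive at $\tilde y-e^h$ for any $h\in O$ with $\delta_h>0$. In case b), the difference at $y^0$ is at least $(a-|C|\varepsilon)\Delta>0$. □

The core point in [Wentges 1996] has the form in b), with $\varepsilon=1-|O|a$ and $|C|/(1+|O||C|)<a<1/|O|$. The original proof rests on the claim that $\hat L$ is highest at this point among all cuts which are exact at $\tilde y$. By b), that claim implies $(Z)$, so theorem 4.1 covers every case in which it is true. By a), condition $(Z)$ is necessary and sufficient for Pareto-optimality when $(V^*)$ holds and all facilities are open. Its necessity for every instance with closed facilities is not claimed.

In summary, under $(V^*)$ the cut of Wentges is Pareto-optimal whenever the natural dual solution is unique. In the remaining cases, the same guarantee is obtained by replacing $\tilde\mu$ with $\mu^*$ before the cut is strengthened.
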